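\documentclass[reprint,aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Rare regions make random periodic scramblers learnable far beyond logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random quantum circuits are widely expected to become hard to learn once their depth is more than logarithmic. We show that this expectation fails for two families of scramblers that repeat the same random drive $V$ in every period. From forward queries to the $n$-qubit unitary $U=V^t$, our algorithm learns $U$ to entanglement infidelity $\epsilon$ in time $\poly(n,1/\epsilon)$, with probability $1-o(1)$. The first family is the all-to-all Ising model with random on-site rotations that Holmes \textit{et al.} used to illustrate their barren plateau theorem. Here we allow any fixed, known, nonzero coupling and any $t\le n^c$ with $c<1/2$. The second consists of drives with a constant number $m$ of layers of unknown Haar-random two-qubit gates, on any known layout of logarithmic diameter, for $t\le n^c$ with $c<1/(15m)$. No exact conservation law is needed. Disorder leaves a few qubits nearly frozen, and we prove that their correlations with the rest of the system reveal the drive everywhere.
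\end{abstract}

\maketitle

\paragraph*{Introduction.}

Interacting quantum systems hide local information in correlations among many particles. The fastest of these \textit{scramblers}, black holes included, are thought to do so in a time logarithmic in their size~\cite{HP,SS}. The information can be recovered by an observer who knows the dynamics~\cite{HP}. It is therefore natural to ask whether an observer can learn the dynamics by experiment, when the only evolution available lasts much longer than the scrambling time.

Holmes \textit{et al.}~\cite{Holmes} gave evidence that this is infeasible. They proved that, for a target drawn from a unitary 2-design, a broad class of cost functions has a barren plateau~\cite{McClean} for every ansatz. Their physical example was a periodically driven system, in which a global Ising gate alternates with a fixed layer of random rotations. In simulations, its cost gradients shrank exponentially with the number of qubits.

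What is now known depends on how the dynamics vary in time. A time-independent Hamiltonian conserves energy, and for broad random families this allows it to be learned, up to scale, from a single long evolution~\cite{LongTime}. Circuits whose gates change at every step behave differently. The algorithms of Refs.~\cite{Shallow,FGZ,AHS,KW} are efficient up to at most logarithmic depth, and the all-to-all algorithm of Ref.~\cite{KW} stops where the light cones fill the system. At polylogarithmic depth, suitable circuits are pseudorandom under cryptographic assumptions~\cite{SHH}, and hence unlearnable~\cite{YE}. Deeper circuits can be handled when they have algebraic structure, such as being nearly Clifford~\cite{Leone}.

Periodic, or Floquet, circuits~\cite{CDC,Sunderhauf} lie between these cases. They are invariant under discrete time translations, but generically conserve no local quantity. Existing methods learn the effective Hamiltonian of a drive with small steps~\cite{Pastori}, or a symmetry of the drive~\cite{ELS}. We know of no earlier efficient algorithm that learns a strongly driven random circuit of this kind from one late-time evolution.

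In this paper we give such an algorithm. It works for up to $n^c$ periods on $n$ qubits, where $c>0$ depends on the model. It learns the example of Ref.~\cite{Holmes}, and it learns constant-depth Haar-random drives on every known layout of logarithmic diameter. In both cases the light cones fill the system within $O(\log n)$ periods, so the evolution can last exponentially longer than this.

The algorithm draws on three older ideas. A cipher that repeats one round commutes with that round, which is the basis of \textit{slide attacks}~\cite{Slide,Kaplan}. Disordered systems contain rare regions that relax slowly~\cite{Griffiths,Agarwal,NRH}. And a small probe can reveal couplings far away from it~\cite{Gateway,Probe}. A slow qubit obviously remembers its own state. What we prove is that the slow qubits supplied by the disorder also act as probes of the whole system, with an inverse-polynomial signal at every location. The proof makes no assumption about thermalization or the decay of correlations.

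\bigskip

\paragraph*{Preliminaries.}

We consider targets of the form
\begin{equation}
U=V^t,\qquad V=WS,
\end{equation}
where $W$ is known and $S$ is random and unknown. The same $S$ is used in all $t$ periods. We study two ensembles, each with an exponent $c_*$.

The \textit{collective model} is the one in Ref.~\cite{Holmes}, adapted there from Ref.~\cite{Belyansky}:
\begin{equation}\label{eq:collective}
\begin{aligned}
W&=\prod_{i<j}e^{-igZ_iZ_j/\sqrt n},\\
S&=\bigotimes_i R_x(\theta^i_x)R_y(\theta^i_y)R_z(\theta^i_z).
\end{aligned}
\end{equation}
Here $g\neq0$ is a fixed constant, $R_\alpha(\theta)=e^{-i\theta\sigma^\alpha/2}$, and the angles are independent and uniform. We set $c_*=1/2$.

In the \textit{circuit model}, $W$ is the identity and $S$ has a fixed number $m$ of layers. Each layer applies independent Haar-random $\mathrm{SU}(4)$ gates to disjoint pairs of qubits. The layout is the graph with one edge for each gate of $S$. It is known to the learner and has diameter at most $\Lambda\log n$ for a fixed $\Lambda$, but is otherwise arbitrary. This diameter bound is necessary for a bounded-degree layout to scramble in logarithmic time~\cite{BGL}, and every expander satisfies it. We set $c_*=1/(15m)$.

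The learner knows $t$ and can apply $U$. It has no access to $U^\dagger$, to controlled-$U$, or to any shorter evolution. It must output a circuit whose channel $\mathcal E$ has entanglement fidelity
\begin{equation}\label{eq:fid}
\langle\Phi_U|(\mathcal E\otimes\mathrm{id})(|\Phi\rangle\langle\Phi|)|\Phi_U\rangle\ge1-\epsilon ,
\end{equation}
where $|\Phi\rangle$ is maximally entangled and $|\Phi_U\rangle=(U\otimes I)|\Phi\rangle$. For unitary $\mathcal E$, this says that the Hilbert-Schmidt cost of Refs.~\cite{Khatri,Holmes} is at most $\epsilon$.

We write $\ip{A}{B}=2^{-n}\Tr[A^\dagger B]$ and $\sigma^\pm=(X\pm iY)/2$. Our data are the correlators $\ip{P}{UQU^\dagger}$ for Pauli strings $P$ and $Q$ of constant weight. Each is estimated by preparing a random product eigenstate of $Q$, applying $U$, and measuring $P$. We also collect these data for $U'=W^\dagger UW$.

The unknown layer is specified by the operators
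\begin{equation}
A_v^\alpha=S^\dagger\sigma_v^\alpha S,\qquad \tilde A_v^\alpha=S\sigma_v^\alpha S^\dagger .
\end{equation}
Both act within a set $B_v$, which is $\{v\}$ in the collective model and the ball of radius $m$ around qubit $v$ in the circuit model. Let $\mathcal P_v$ be the set of non-identity Pauli strings on $B_v$, and let $N_v=|\mathcal P_v|$. The numbers $b=\max_v|B_v|$ and $N=4^b-1$ are bounded independently of $n$.

\bigskip

\paragraph*{Main results.}

Periodicity ties the late-time correlators to a single period of the drive. For a qubit $j\notin B_v$ and $P\in\mathcal P_v$, define
\begin{equation}\label{eq:T}
T_j^\pm(P)=\ip{\sigma_j^\pm P}{UZ_jU^\dagger}.
\end{equation}
The following identity holds exactly for every $t$.

\begin{propos}\label{prop:slide}
Write $A_v^\alpha=\sum_{P\in\mathcal P_v}a_PP$. For every $j\notin B_v$,
\begin{equation}\label{eq:slide}
\sum_{P\in\mathcal P_v}T_j^\pm(P)\,a_P=\ip{\tilde A_j^\pm\sigma_v^\alpha}{U'\tilde A_j^zU'^\dagger}.
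\end{equation}
\end{propos}

Thus knowledge of the drive near $j$ gives linear equations for the drive near $v$, however far apart the two qubits are. This alone does not yield an algorithm, because the coefficients may be too small to measure. For a 2-design they have typical size $2^{-n}$.

To quantify what is needed, say that a set $J$ of qubits \textit{resolves} $v$ at level $\Delta$ if there are $j_1,\dots,j_{N_v}\in J\setminus B_v$, and a sign for each, such that
\begin{equation}
\Big|\det\big[T^\pm_{j_a}(P)\big]_{a\le N_v,\ P\in\mathcal P_v}\Big|\ge\Delta .
\end{equation}
Let $J^+$ be the set of qubits $j$ for which $J$ resolves every qubit of $B_j$. If the drive is known near $J$, it can be computed near $J^+$. Our main technical result is that two such steps, started from a bounded number of qubits, reach the entire system.

\begin{thm}\label{thm:signal}
In either model, fix $0<c<c_*$. There is a constant $C$ such that the following holds at level $\Delta=n^{-C}$, for each $t$ with $\log^2n\le t\le n^c$. With probability $1-o(1)$ over $S$, there is a set $J$ of $N$ qubits such that $J^+$ resolves every qubit.
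\end{thm}

The learner does not know $J$ or the drive near it. However, these involve only a bounded number of labels and real parameters, so it can try all of them on a grid of polynomial size. Each guess gives a candidate for the whole drive. A swap test against $|\Phi_U\rangle$ then picks a good candidate.

\begin{thm}\label{thm:learn}
In either model, fix $0<c<c_*$. There is a quantum algorithm with the following property. Given $1\le t\le n^c$, $\epsilon\in(0,1)$, the coupling $g$ or the layout, and forward queries to $U=V^t$, it runs in time $\poly(n,1/\epsilon)$ and outputs a circuit satisfying Eq.~\eqref{eq:fid}. It succeeds with probability $1-o(1)$ over $S$ and the measurement outcomes.

In the collective model the output is $(W\hat S)^t$, with $\hat S$ a layer of single-qubit gates. In the circuit model it has depth $O(t)$ and uses $n$ ancillas.
\end{thm}

We prove these statements in Appendix~\ref{ap:proofs}. The degree of the polynomial depends on $c$ and on $g$, or on $c$, $m$ and $\Lambda$. Our proof makes it very large.

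\medskip

\paragraph*{Origin of the signal.}

Call a qubit $j$ \textit{quiet} if the terms of the drive that can flip it have strength at most $\eta\ll1/t$. Such qubits exist because the disorder is drawn only once. The probability of being quiet is a power of $\eta$, which is the source of the exponent $c_*$.

A quiet qubit precesses at a random frequency $\omega_j$ and can flip in any period. A flip that occurs $s$ periods before the end sends out a disturbance that evolves for only $s$ periods. To first order,
\begin{equation}\label{eq:first}
T_j^\pm(P)\approx\sum_{s=0}^{t-1}e^{\mp i\omega_js}f^\pm_j(s,P),
\end{equation}
where $f^\pm_j(s,P)$ describes propagation from $j$ to $P$ in time $s$. The late-time unitary therefore contains short-time information. In Appendices~\ref{ap:coll} and~\ref{ap:circ} we show that the earliest terms of these sums already form a matrix with inverse-polynomial determinant.

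Two kinds of cancellation must be excluded. First, we cannot estimate the later terms of Eq.~\eqref{eq:first}. They multiply higher powers of a random phase, however, and an inequality of Mahler shows that they rarely cancel the early ones. Second, the higher orders in $\eta$ may be much larger than our bound on the first order. But the exact determinant is analytic in the strength of the flips and has only boundedly many zeros nearby. A random strength is unlikely to be close to any of them.

\bigskip

\paragraph*{Discussion.}

Our results are consistent with the theorem of Ref.~\cite{Holmes}, which assumes a 2-design. Theorem~\ref{thm:signal} shows that the two ensembles are not exponentially accurate 2-designs at these times. The departure comes from a vanishing fraction of the qubits, so it is easy to miss in small simulations. It is nevertheless enough to learn the whole unitary. In particular, the example of Ref.~\cite{Holmes} does not require exponential resources when $t\le n^c$ with $c<1/2$. We make no claim that gradient descent succeeds on it.

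The same conclusion bears on models of black holes and on constructions of pseudorandom unitaries. Reusing one random layer might seem a harmless way to economize on randomness. On every layout of logarithmic diameter, it leaves the evolution efficiently learnable for a polynomial number of periods.

Several questions remain. Our method needs qubits that stay quiet throughout the evolution, so it says nothing about arbitrary polynomial $t$, or about gate distributions that exclude weak gates. On finite-dimensional lattices our bound on the signal, which is exponentially small in the distance, is too weak. It would also be useful to remove the need to know the layout, and to replace the initial search by a practical procedure.

\begin{thebibliography}{99}
\bibitem{HP} P. Hayden and J. Preskill, JHEP \textbf{09} (2007) 120.
\bibitem{SS} Y. Sekino and L. Susskind, JHEP \textbf{10} (2008) 065.
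\bibitem{Holmes} Z. Holmes, A. Arrasmith, B. Yan, P. J. Coles, A. Albrecht, and A. T. Sornborger, \textit{Barren plateaus preclude learning scramblers}, Phys. Rev. Lett. \textbf{126}, 190501 (2021).
\bibitem{McClean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{LongTime} C. Cedillo Vayson de Pradenne, J. Cotler, and H.-Y. Huang, \textit{Learning Hamiltonians at long times}, arXiv:2606.05690.
\bibitem{Shallow} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean, \textit{Learning shallow quantum circuits}, arXiv:2401.10095.
\bibitem{FGZ} B. Fefferman, S. Ghosh, and W. Zhan, \textit{Anti-concentration for the unitary Haar measure and applications to random quantum circuits}, arXiv:2407.19561.
\bibitem{AHS} S. Arunachalam, Q. Huang, and M. Sinha, \textit{Learning random quantum circuits and the emergence of pseudorandomness}, arXiv:2609.39821.
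\bibitem{KW} S. Kordonowy and J. Watkins, \textit{Proper learning of shallow all-to-all quantum circuits}, arXiv:2608.20162.
\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang, \textit{Random unitaries in extremely low depth}, arXiv:2407.07754.
\bibitem{YE} L. Yang and N. Engelhardt, arXiv:2302.11013.
\bibitem{Leone} L. Leone, S. F. E. Oliviero, S. Lloyd, and A. Hamma, arXiv:2212.11338.
\bibitem{CDC} A. Chan, A. De Luca, and J. T. Chalker, Phys. Rev. X \textbf{8}, 041019 (2018).
\bibitem{Sunderhauf} C. S\"underhauf, D. P\'erez-Garc\'ia, D. A. Huse, N. Schuch, and J. I. Cirac, Phys. Rev. B \textbf{98}, 134204 (2018).
\bibitem{Pastori} L. Pastori, T. Olsacher, C. Kokail, and P. Zoller, PRX Quantum \textbf{3}, 030324 (2022).
\bibitem{ELS} A. Epperly, G. Lee, and S. Surti, arXiv:2612.00431.
\bibitem{Slide} A. Biryukov and D. Wagner, \textit{Slide attacks}, in Fast Software Encryption (1999).
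\bibitem{Kaplan} M. Kaplan, G. Leurent, A. Leverrier, and M. Naya-Plasencia, \textit{Breaking symmetric cryptosystems using quantum period finding}, in CRYPTO (2016).
\bibitem{Griffiths} R. B. Griffiths, Phys. Rev. Lett. \textbf{23}, 17 (1969).
\bibitem{Agarwal} K. Agarwal, E. Altman, E. Demler, S. Gopalakrishnan, D. A. Huse, and M. Knap, Ann. Phys. (Berlin) \textbf{529}, 1600326 (2017).
\bibitem{NRH} A. Nahum, J. Ruhman, and D. A. Huse, Phys. Rev. B \textbf{98}, 035118 (2018).
\bibitem{Gateway} D. Burgarth and K. Maruyama, New J. Phys. \textbf{11}, 103019 (2009).
\bibitem{Probe} S. Chen, J. Cotler, and H.-Y. Huang, \textit{Quantum probe tomography}, preprint (2025).
\bibitem{Belyansky} R. Belyansky, P. Bienias, Y. A. Kharkov, A. V. Gorshkov, and B. Swingle, Phys. Rev. Lett. \textbf{125}, 130601 (2020).
\bibitem{BGL} G. Bentsen, Y. Gu, and A. Lucas, Proc. Natl. Acad. Sci. USA \textbf{116}, 6689 (2019).
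\bibitem{Khatri} S. Khatri, R. LaRose, A. Poremba, L. Cincio, A. T. Sornborger, and P. J. Coles, Quantum \textbf{3}, 140 (2019).
\bibitem{CW} A. Carbery and J. Wright, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{Mahler} K. Mahler, J. London Math. Soc. \textbf{37}, 341 (1962).
\bibitem{ANW} P. Arrighi, V. Nesme, and R. Werner, J. Comput. Syst. Sci. \textbf{77}, 372 (2011).
\end{thebibliography}

\clearpage
\appendix
\onecolumngrid

\begin{center}
\large{Supplementary Material for\\ ``Rare regions make random periodic scramblers learnable far beyond logarithmic depth''}
\end{center}

\section{Preliminaries}

Constants may depend on $c,g,m,\Lambda$, but not on $n$, $t$ or the particular layout. We take $n$ large, and ``with high probability'' means with probability $1-o(1)$. The \textit{transfer matrix} of a gate $G$ is the matrix of $A\mapsto GAG^\dagger$ in the Pauli basis. We need three bounds on how often a function can be small. All follow from standard tools.

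\medskip
\noindent\textbf{Polynomials in many gates.}

\begin{lem}\label{lem:poly}
Let $\xi_1,\dots,\xi_F$ be independent. Suppose each is the transfer matrix of a Haar-random two-qubit gate, the transfer matrix of a uniformly random $z$ rotation, or a point with bounded density in a fixed convex body. Let $\Psi$ be a polynomial of degree at most $d$ in each $\xi_i$, not identically zero on their domains. Then
\begin{equation}
\Pr\big[\,|\Psi|\le y\sup|\Psi|\,\big]\le C^Fy^{\alpha}\qquad(y>0),
\end{equation}
where $C,\alpha>0$ depend only on $d$, the body and the density bound.
\end{lem}

\begin{proof}
For one variable, $\Pr[|\Psi|^2\le y\,\mathbb E|\Psi|^2]\le C'y^{\alpha'}$, with constants depending on the degree and the dimension. This is Theorem~1.6 of Ref.~\cite{FGZ} for Haar measure on a unitary group, and the Carbery-Wright inequality~\cite{CW} for the uniform measure on a convex body. All norms on a finite-dimensional space are equivalent, so $\mathbb E(\sup|\Psi|/|\Psi|)^\alpha\le C$ for suitable constants.

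In general, let $\Psi_i$ be the supremum of $|\Psi|$ over $\xi_{i+1},\dots,\xi_F$. Condition on $\xi_1,\dots,\xi_{i-1}$, and fix the variables after $\xi_i$ at values attaining $\Psi_{i-1}$. The one-variable bound gives $\mathbb E(\Psi_{i-1}/\Psi_i)^\alpha\le C$. Hence $\mathbb E(\Psi_0/\Psi_F)^\alpha\le C^F$, and Markov's inequality applies.
\end{proof}

\noindent\textbf{Polynomials in random phases.}

\begin{lem}\label{lem:mahler}
Let $\Psi(\zeta_1,\dots,\zeta_k)$ be a polynomial of degree at most $t$ in each variable, with $|\Psi|\le M$ when all $|\zeta_i|=1$. Suppose that some monomial with all exponents at most $d$ has a coefficient of modulus at least $\mu>0$. For independent uniform phases and $0<y<M$,
\begin{equation}
\Pr\big[\,|\Psi|<y\,\big]\le\frac{\log(Mt^{dk}/\mu)}{\log(M/y)} .
\end{equation}
\end{lem}

\begin{proof}
Mahler's inequality~\cite{Mahler} bounds the modulus of the coefficient of $\prod_i\zeta_i^{s_i}$ by $\prod_i\binom{t}{s_i}\exp(\mathbb E\log|\Psi|)$. So the nonnegative variable $\log(M/|\Psi|)$ has mean at most $\log(Mt^{dk}/\mu)$. Apply Markov's inequality.
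\end{proof}

\noindent\textbf{Analytic functions.}

\begin{lem}\label{lem:analytic}
Let $\psi$ be analytic with $|\psi|\le M$ on $|\lambda|\le R$, where $R\ge5$, and let $|\psi(0)|\ge\mu>0$. There are $\nu\le\log(M/\mu)/\log(R/4)$ points such that, for every $y>0$,
\begin{equation}
|\psi(\lambda)|\ge (y/16)^\nu\,\mu^2/M
\end{equation}
at each $\lambda\in[0,1]$ at distance at least $y$ from all of them.
\end{lem}

\begin{proof}
Let $\lambda_1,\dots,\lambda_\nu$ be the zeros in $|\lambda|\le4$, with multiplicity. Jensen's formula gives the bound on $\nu$. Put $\chi=\psi/\prod_i(\lambda-\lambda_i)$. Then $|\chi|\le M$ on the circle $|\lambda|=5$, and hence inside it, while $|\chi(0)|\ge\mu/4^\nu$. The function $u=\log(M/|\chi|)$ is nonnegative and harmonic in $|\lambda|<4$. Harnack's inequality gives $u(\lambda)\le2u(0)$ for $|\lambda|\le1$, so $|\chi(\lambda)|\ge\mu^2/(16^\nu M)$.
\end{proof}

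\section{Proofs of results presented in the main text}\label{ap:proofs}

\subsection{Proof of Proposition~\ref{prop:slide}}

\begin{proof}
We have $U'=W^\dagger(WS)^tW=(SW)^t=SUS^\dagger$. Therefore
\begin{equation}
U'\tilde A_j^zU'^\dagger=S\,(UZ_jU^\dagger)\,S^\dagger,\qquad
\tilde A_j^\pm\sigma_v^\alpha=S\,(\sigma_j^\pm A_v^\alpha)\,S^\dagger .
\end{equation}
The inner product is unitarily invariant and the $a_P$ are real, which gives Eq.~\eqref{eq:slide}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signal}}

\noindent\textbf{Quiet qubits.}
Fix $c<c'<c_*$ and put $\eta=n^{-c'}$. We assign a \textit{frequency} to each qubit, and define a set of \textit{candidates}, as follows.
\begin{itemize}
\item In the collective model, the frequency of $j$ is $\omega_j=\theta_z^j$, and every qubit is a candidate. We take angles in $[-\pi,\pi)$, which changes only a global phase. A qubit is quiet if $|\theta_x^j|,|\theta_y^j|\le\eta$. These two angles are its \textit{couplings}.
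\item In the circuit model, we multiply $S$ on the right by $\bigotimes_jR_z(\omega_j)$, with independent uniform $\omega_j$. Each rotation can be absorbed into the first gate on its qubit, so the distribution of $S$ is unchanged. The candidates are a fixed set of $\Omega(n)$ pairwise non-adjacent qubits of equal degree, which exists because degrees are at most $m$. A candidate is quiet if each gate on it is $e^{iH_e}$ with $H_e$ traceless, Hermitian and $\|H_e\|\le\eta$. These $H_e$ are its couplings.
\end{itemize}
Candidates are quiet independently of one another and of the frequencies, with a common probability $p_0$. This is $\Theta(\eta^2)$ in the first model and $\Omega(\eta^{15m})$ in the second. The expected number of quiet qubits is therefore $n^{\Omega(1)}$.

Let $q=\lceil2\log_2n\rceil$ and $r=qN$. With high probability there are at least $3r$ quiet qubits, and we discard the opposite event. Choose a uniformly random ordered list of $3r$ of them. Split it into three \textit{families} $\mathcal F_0,\mathcal F_1,\mathcal F_2$, each made of $q$ \textit{groups} of $N$ qubits. These choices are used only in the analysis. By symmetry, the list is a uniformly random list of distinct candidates.

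For statements about a single family we may use the \textit{planted} distribution. There the family is chosen first, uniformly among lists of distinct candidates, and the gates are then conditioned on its members being quiet. If there are $n'$ candidates and $Y$ of them are quiet, the likelihood ratio of the planted to the actual distribution is
\begin{equation}
\prod_{i=0}^{r-1}\frac{Y-i}{(n'-i)p_0}.
\end{equation}
This tends to $1$ in probability, because $Y=n'p_0(1\pm n^{-\Omega(1)})$ with high probability and $r=O(\log n)$. So the two distributions are at total variation distance $o(1)$.

Under the planted distribution, the couplings of the family form a vector $h$ of dimension $O(\log n)$, independent of all other gates and of the frequencies. It lies in a convex body symmetric about the origin. Its density there is within a factor $2$ of uniform, since the Haar density in the coordinates $H_e$ is constant up to a factor $1+O(\eta^2)$.

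\medskip
\noindent\textbf{General position.}
In the collective model, we say that $v$ is in \textit{general position} for a family if it does not belong to it.

In the circuit model, number the periods from $0$ and call each application of a gate a \textit{firing}. A \textit{causal walk} is a walk in the layout together with a firing of each edge that it traverses, at increasing times. Let $\ell(j,v)$ be the least $s$ such that a causal walk from $j$ reaches $B_v$ by the end of period $s$. Among such fastest walks, fix one, $\pi(j,v)$, with the fewest edges. It is a simple path and meets $B_v$ only at its end. Since $\ell(j,v)$ is at most the diameter, it has $O(\log n)$ edges. Let $C_1$ be a sufficiently large constant. We say that $v$ is in general position for a family if each member is at distance more than $C_1$ from $v$, and from the path $\pi(j,v)$ of every other member $j$.

Degrees are bounded and the families are uniformly placed. So a given $v$ fails to be in general position for a given family with probability $O(\log^3n/n)$, even when the other two families are fixed. Union bounds show that, in both models, the following hold with high probability.
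\begin{itemize}
\item[(G1)] Every qubit is in general position for $\mathcal F_1$ or for $\mathcal F_2$.
\item[(G2)] Every qubit of $B_j$, for $j\in\mathcal F_1\cup\mathcal F_2$, is in general position for $\mathcal F_0$.
\end{itemize}

\medskip
\noindent\textbf{First-order expansion.}
Fix a family $\mathcal F$ and multiply all its couplings by a parameter $\lambda$. The drive becomes
\begin{equation}
V(\lambda)=\tilde V(\lambda)\bigotimes_{j\in\mathcal F}R_z(\omega_j),
\end{equation}
where $\tilde V(\lambda)$ does not involve the frequencies of $\mathcal F$. The unitary $V_0=\tilde V(0)$ commutes with $Z_j$ for every $j\in\mathcal F$. Define the Hermitian operator $K$ by $\partial_\lambda\tilde V(0)=iKV_0$. With $U(\lambda)=V(\lambda)^t$, we obtain
\begin{equation}
U(\lambda)Z_jU(\lambda)^{-1}=Z_j+\lambda\sum_{s=0}^{t-1}V(0)^s\,i[K,Z_j]\,V(0)^{-s}+O(\lambda^2).
\end{equation}
Let $v$ be in general position, so that $B_v$ avoids $\mathcal F$, and let $P\in\mathcal P_v$. The term $Z_j$ is orthogonal to $\sigma_j^\pm P$. The rotations $R_z(\omega_j)$ commute with $V_0$ and act on $\sigma_j^\pm P$ by a phase. Hence
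\begin{equation}\label{eq:f}
T_j^\pm(P)=\lambda\sum_{s=0}^{t-1}e^{\mp i\omega_js}f^\pm_j(s,P)+O(\lambda^2),\qquad
f^\pm_j(s,P)=\ip{\sigma_j^\pm P}{V_0^s\,i[K,Z_j]\,V_0^{-s}} .
\end{equation}
The numbers $f_j^\pm$ have modulus $O(\eta)$ and do not depend on the frequencies of $\mathcal F$.

For a group $\mathcal G\subset\mathcal F$, we form square matrices with columns indexed by $\mathcal P_v$ and rows by the first $N_v$ members of $\mathcal G$. In the circuit model every row uses the sign $+$. In the collective model the three rows use the signs $+,+,-$. We omit the signs from now on. Let $D(\lambda)=\det[T_j(P)]$. Then
\begin{equation}\label{eq:D}
D(\lambda)=\lambda^{N_v}D_1+O(\lambda^{N_v+1}),\qquad
D_1=\sum_{(s_j)}\Big(\prod_je^{\mp i\omega_js_j}\Big)\det\big[f_j(s_j,P)\big].
\end{equation}
The next lemma is the only step that uses the detailed dynamics. We prove it in Appendices~\ref{ap:coll} and~\ref{ap:circ}.

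\begin{lem}\label{lem:early}
There is a constant $C_2$ such that, with high probability, the following holds for every group of $\mathcal F$ and every $v$ in general position. There are integers $0\le\ell_j\le s_j\le\ell_j+2b$, with $s_j=O(\log n)$, such that $f_j(s,\cdot)=0$ for $s<\ell_j$ and
\begin{equation}
\big|\det[f_j(s_j,P)]\big|\ge n^{-C_2}.
\end{equation}
\end{lem}

\medskip
\noindent\textbf{The later terms rarely cancel the early ones.}
Condition on the three families and on all variables other than the frequencies of $\mathcal F$, and suppose the conclusion of Lemma~\ref{lem:early} holds. These frequencies are still independent and uniform. Since $t\ge\log^2n$, the determinant in the lemma is one of the coefficients in Eq.~\eqref{eq:D}. Divide $D_1$ by $\prod_je^{\mp i\omega_j\ell_j}$ and apply Lemma~\ref{lem:mahler}, with $d=2b$, $\mu=n^{-C_2}$ and $M=N!\,n^N$. For a large enough constant $C_3$,
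\begin{equation}\label{eq:good}
\Pr\big[\,|D_1|<n^{-C_3}\big]\le\frac1{16Nb}.
\end{equation}
Call $\mathcal G$ \textit{good for} $v$ if $v$ is in general position for $\mathcal F$ and $|D_1|\ge n^{-C_3}$. Under our conditioning, the set of qubits for which $\mathcal G$ is good depends only on the frequencies of $\mathcal G$. These sets are therefore independent for the different groups of $\mathcal F$.

\medskip
\noindent\textbf{The higher orders rarely cancel the first.}
We claim that, with high probability, every group resolves every qubit for which it is good, at a level $n^{-C}$.

Use the planted distribution, and write $h=\rho\hat h$ with $\rho\in[0,1]$ and $\hat h$ on the boundary of the convex body. Condition on everything except $\rho$. The density of $\rho$ is within a constant factor of $(\dim h)\,\rho^{\dim h-1}$, so it is $O(\log n)$. Let $\hat D(\lambda)$ be defined like $D(\lambda)$, using the couplings $\hat h$. The actual determinant is then $\hat D(\rho)$. The function $\psi(\lambda)=\hat D(\lambda)/\lambda^{N_v}$ is entire, and $D_1=\rho^{N_v}\psi(0)$. So $\mathcal G$ can be good for $v$ only if $|\psi(0)|\ge n^{-C_3}$.

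For complex $\lambda$ we have $\|U(\lambda)^{\pm1}\|\le e^{O(tr\eta|\lambda|)}$. Thus $\hat D=O(1)$ on the disc of radius
\begin{equation}
R=1/(tr\eta)\ge n^{\Omega(1)} ,
\end{equation}
and $\psi=O(1)$ there by the maximum principle. Lemma~\ref{lem:analytic} now applies with $\mu=n^{-C_3}$ and $\nu=O(1)$. Take $y=n^{-2}$. Except with probability $O(\log n/n^2)$, the value $\rho$ is at distance at least $y$ from $0$ and from the $\nu$ exceptional points. In that case $|\hat D(\rho)|\ge n^{-C}$ for a constant $C$. A union bound over the $qn$ pairs $(\mathcal G,v)$ proves the claim.

\medskip
\noindent\textbf{Completing the proof.}
We apply the preceding steps to each of the three families.

First let $v$ be in general position for $\mathcal F_i$, with $i\in\{1,2\}$. By Eq.~\eqref{eq:good} and independence, the probability that at least half of the groups of $\mathcal F_i$ are not good for $v$ is at most $2^q16^{-q/2}\le n^{-2}$. Together with (G1), this shows that with high probability every qubit has more than $q/2$ good groups in $\mathcal F_1$, or more than $q/2$ in $\mathcal F_2$.

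Next, say that a group $\mathcal G\subset\mathcal F_0$ \textit{opens} a group $\mathcal G'\subset\mathcal F_1\cup\mathcal F_2$ if it is good for every qubit of $\bigcup_{j\in\mathcal G'}B_j$. There are at most $Nb$ such qubits. By (G2) and Eq.~\eqref{eq:good}, this fails with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$, $\mathcal G$ opens more than $q/2$ groups in each of $\mathcal F_1$ and $\mathcal F_2$. These events are conditionally independent for the $q$ groups of $\mathcal F_0$, so with high probability one of them occurs. Let $J$ be the corresponding group.

Every group opened by $J$ lies in $J^+$. For each $v$, the two majorities intersect, so one of the opened groups is good for $v$. Hence $J^+$ resolves $v$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
If $t<\log^2n$, collect the correlators for $U^{\lceil\log^2n\rceil}$ instead of $U$. This is another power of the same $V$, so Proposition~\ref{prop:slide} and Theorem~\ref{thm:signal} apply to it. Assume the conclusion of Theorem~\ref{thm:signal}, and set $\delta=\epsilon\Delta^2/(C_4nt)$ for a large constant $C_4$. Estimate to accuracy $\delta$ all correlators of $U$ and $U'$ between strings of weight at most $b+1$. By Hoeffding's inequality, $\poly(n,1/\epsilon)$ queries suffice with high probability.

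\medskip
\noindent\textbf{One round.}
Suppose we have estimates of $\tilde A_j^\alpha$, with error $\delta'\ge\delta$, for all $j$ in some set $J'$. For each $v$, search over the polynomially many choices of $N_v$ rows from $J'\setminus B_v$, with signs, for the estimated determinant of largest modulus. If that modulus is at least $\Delta/2$, solve the estimated system~\eqref{eq:slide} and take the real part of the solution.

The matrix has bounded size and entries, so its inverse has norm $O(1/\Delta)$. The true vector $(a_P)$ has unit norm and satisfies the estimated system up to $O(\delta')$. Every solution produced therefore estimates $A_v^\alpha$ with error $O(\delta'/\Delta)$. A solution is produced whenever $J'$ resolves $v$.

If solutions were produced for all qubits of $B_j$, we obtain $\tilde A_j^\alpha$ with error $O(\delta'/\Delta)$. Indeed, for each string $P$ on $B_j$,
\begin{equation}
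\ip{P}{\tilde A_j^\alpha}=\ip{S^\dagger PS}{\sigma_j^\alpha},
\end{equation}
and $S^\dagger PS$ is a product of operators $A_v^\beta$ with $v\in B_j$.

\medskip
\noindent\textbf{Candidates for the drive.}
Enumerate all sets of $N$ qubits. For each, enumerate the Pauli coefficients of their operators $\tilde A_j^\alpha$ on a grid of spacing $\delta$ in $[-1,1]$. There are $\poly(n,1/\epsilon)$ guesses. For each guess run two rounds, using the output of the first as the input of the second. Discard the guess if the second round leaves some qubit without a solution. By Theorem~\ref{thm:signal}, some guess survives and gives estimates $\hat A_v^\alpha$ with error $O(\delta/\Delta^2)$ for all $v$.

In the collective model, the three operators $\hat A_v^\alpha$ form a real $3\times3$ matrix. Rounding it to the nearest rotation specifies a single-qubit gate. This defines $\hat S$ and the circuit $(W\hat S)^t$.

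In the circuit model we use the construction of Refs.~\cite{ANW,Shallow}. Give each qubit $v$ an ancilla $v'$, and consider the commuting unitaries
\begin{equation}
G_v=S^\dagger\,\SW_{vv'}\,S=\tfrac12\Big(I+\sum_\alpha A_v^\alpha\otimes\sigma_{v'}^\alpha\Big).
\end{equation}
They satisfy $(\prod_v\SW_{vv'})\prod_vG_v=S\otimes S^\dagger$. Substitute $\hat A_v^\alpha$ for $A_v^\alpha$ and round each $G_v$ to a nearest unitary. These gates have bounded size and each overlaps boundedly many others, so they can be arranged in constant depth. Repeat the resulting circuit $t$ times, with the ancillas prepared in $|0\rangle$ and discarded at the end.

In both models, the circuit from the correct guess is within $O(nt\delta/\Delta^2)$ of the ideal one in operator norm, up to a phase. For large $C_4$, its fidelity is at least $1-\epsilon/4$.

\medskip
\noindent\textbf{Selection.}
For each candidate, swap tests between its Choi state and $|\Phi_U\rangle$ estimate the left side of Eq.~\eqref{eq:fid}. Polynomially many repetitions give accuracy $\epsilon/4$ for all candidates at once, with high probability. The candidate with the best estimate satisfies Eq.~\eqref{eq:fid}.
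\end{proof}

\section{Early signal in the collective model}\label{ap:coll}

\begin{proof}[Proof of Lemma~\ref{lem:early} for the collective model]
Take $\ell_j=0$, and use the times $0,1,1$ for the three rows $j_1,j_2,j_3$. Put $\gamma=g/\sqrt n$. Here $V_0=W\bigotimes_iL_i$, where $L_i$ is the rotation in Eq.~\eqref{eq:collective} for $i\notin\mathcal F$, and $L_i=I$ for $i\in\mathcal F$. Direct differentiation gives
\begin{equation}
i[K,Z_j]=W(\kappa_j\sigma_j^++\bar\kappa_j\sigma_j^-)W^\dagger,\qquad \kappa_j=\theta_y^j+i\theta_x^j .
\end{equation}
We also have
\begin{equation}
W\sigma_j^+W^\dagger=\sigma_j^+\prod_{i\ne j}e^{-2i\gamma Z_i},\qquad
W^\dagger\sigma_j^+\sigma_v^-W=\sigma_j^+\sigma_v^-,\qquad
W^\dagger\sigma_j^+\sigma_v^+W=\sigma_j^+\sigma_v^+\prod_{i\ne j,v}e^{4i\gamma Z_i}.
\end{equation}
The traces that we need therefore factorize over qubits. Define
\begin{equation}
\begin{gathered}
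z_i=\ip{Z}{L_iZL_i^\dagger},\qquad w=\ip{\sigma^+}{L_vZL_v^\dagger},\\
\beta=-\tfrac i2\sin(2\gamma)\cos^{n-2}(2\gamma),\qquad
p=\prod_{i\ne j,v}\big(\cos4\gamma-z_i\sin4\gamma\tan2\gamma\big).
\end{gathered}
\end{equation}
The number $p$ is the same for all $j\in\mathcal F$, because $z_i=1$ on $\mathcal F$. Use the columns $Z_v,\sigma_v^-,\sigma_v^+$, which changes the determinant by a constant factor. Equation~\eqref{eq:f} then gives the rows
\begin{equation}
f^+_{j_1}(0,\cdot)=\kappa_{j_1}\beta\,(1,0,0),\qquad
f^+_{j_2}(1,\cdot)=\kappa_{j_2}\beta\,(*,\bar w,pw),\qquad
f^-_{j_3}(1,\cdot)=\bar\kappa_{j_3}\bar\beta\,(*,p\bar w,w),
\end{equation}
where the entries $*$ are not needed. The third row follows from $f_j^-(s,P)=\overline{f_j^+(s,P^\dagger)}$. The determinant has modulus
\begin{equation}\label{eq:colldet}
|\kappa_{j_1}\kappa_{j_2}\kappa_{j_3}|\,|\beta|^3\,|w|^2\,|1-p^2| .
\end{equation}

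For fixed $g\ne0$ we have $|\beta|=\Theta(n^{-1/2})$. With high probability, $|\sin\theta_x^i|\ge n^{-2}$ for all $i$, so $|\kappa_j|\ge n^{-2}$. Outside $\mathcal F$ we have $z_i=\cos\theta_x^i\cos\theta_y^i$, so also $|w|^2=(1-z_v^2)/4\ge n^{-4}/4$. Finally, by the law of large numbers and $|\mathcal F|=O(\log n)$,
\begin{equation}
\log p=-\frac{8g^2}{n}\sum_{i}(1+z_i)+O(1/n)=-8g^2+o(1)
\end{equation}
with high probability, uniformly in $v$. So $1-p^2$ is bounded away from zero, and Eq.~\eqref{eq:colldet} is at least $n^{-C_2}$.
\end{proof}

\section{Early signal in the circuit model}\label{ap:circ}

We prove Lemma~\ref{lem:early} under the planted distribution. Fix the family, a group and a qubit $v$ in general position. Set $k=|B_v|$, $\ell_j=\ell(j,v)$ and $s_j=\ell_j+2k$.

In $V_0$ every gate on a member of $\mathcal F$ is the identity. The operator $K$ is a sum of terms, one for each such gate $e$, obtained by inserting $H_e$ when $e$ fires in period $0$ and evolving to the end of that period. Only the terms with $e$ incident to $j$ contribute to $[K,Z_j]$. Thus $f_j(s,P)$ pairs $P$ with an operator created next to $j$ in period $0$ and evolved to the end of period $s$. Since $P$ is traceless, it vanishes for $s<\ell_j$.

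Let $\Psi=\det[f_j(s_j,P)/\eta]$. We show that $\Psi$ has bounded degree in each gate, that it is not identically zero, and finally that it is rarely small.

\subsection{Each gate enters with bounded degree}

A firing can affect $f_j(s_j,\cdot)$ only if it lies in both the forward light cone of $j$ and the backward light cone of $B_v$. All other firings can be replaced by the identity. Suppose that two firings of the same gate, $d$ periods apart, both lie in this region. Take a causal walk from $j$ to the earlier one and a causal walk from the later one to $B_v$. By periodicity, we can shift the second walk $d$ periods earlier and join the two. The result reaches $B_v$ by period $s_j-d$, so $d\le s_j-\ell_j=2k$.

Hence at most $2k+1$ firings of any gate matter. The same argument applies to the $z$ rotations. So $\Psi$ has degree at most $N(2b+1)$ in each transfer matrix. Each row is also linear in the couplings $H_e/\eta$ of its quiet qubit.

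Let $\Gamma$ be the union of a spanning tree of $B_v$ and the paths $\pi(j,v)$ of the $N_v$ rows. We call a gate or a coupling \textit{free} if its edge touches a vertex of $\Gamma$. The $z$ rotations of $V_0$ on these vertices are also free. There are $O(\log n)$ free variables, and we fix all the others arbitrarily.

\subsection{The determinant is not identically zero}

Set the free rotations to the identity, and do the same for every free gate whose edge is not in $\Gamma$. For each row $j$, put $H_e=\eta\,X\otimes X$ on the first edge of $\pi(j,v)$, and $H_e=0$ on the other edges at $j$. Now $\Gamma$ is decoupled from the rest of the system, and the fixed variables play no role.

Write the vertices of $\pi(j,v)$ as $j,u_0,u_1,\dots,u_L$, with edges $e_0=(j,u_0)$ and $e_i=(u_{i-1},u_i)$. By general position, $L$ exceeds any given constant once $C_1$ is large. Row $j$ is a nonzero constant times the vector of Pauli coefficients on $B_v$, at the end of period $s_j$, of an $X$ placed on $u_0$ when $e_0$ fires in period $0$. Call the gates on $e_{k+1},\dots,e_{2k}$ the \textit{private} gates of $j$. Call the other Haar gates on $\Gamma$ \textit{shared}.

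\medskip
\noindent\textbf{A row does not depend on the private gates of other rows.}
By general position, the first $C_1-m$ vertices of $\pi(j',v)$ lie neither in $B_v$ nor on another path. They form a dead end of $\Gamma$. Consider a causal walk in $\Gamma$ from $j\ne j'$ to $B_v$ that visits a private gate of $j'$. It contains a closed subwalk with at least $2(C_1-m-2k-3)$ edges. Each period has $m$ layers, so for large $C_1$ this subwalk lasts more than $2k+1$ periods. Deleting it and shifting the remainder earlier, as above, shows that the walk arrives after period $s_j$.

\medskip
\noindent\textbf{For suitable shared gates, the values of one row span $\mathbb C^{N_v}$.}
Fix $j$. Put swaps on $e_1,\dots,e_L$ and on the spanning tree of $B_v$, and identities on the other shared edges. (Global phases of gates are irrelevant.) The swaps lie on a tree with $M=L+k$ vertices. Think of each vertex as holding a token, which the swaps move around.

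A product of the transpositions along all edges of a tree, in any order, is a single cycle, because each transposition merges two cycles. We can therefore label the tokens by $\mathbb Z_M$, so that token $a$ is on $u_0$ when $e_0$ fires in period $a$. Token $a+1$ follows the trajectory of token $a$ one period later. The motion has three properties.
\begin{itemize}
\item[(i)] Adjacent edges fire alternately, so token $0$ crosses $e_1,\dots,e_L$ in turn, each at the first opportunity. It enters $B_v$ in period $\ell_j$. Each step takes at most $m-1$ layers, so $\ell_j\le(1-1/m)L+1$. For large $C_1$ we thus have $s_j+1\le M$ and $M>4k$.
\item[(ii)] When token $a$ crosses $e_i$ towards $B_v$, it is exchanged with token $a+i$. For $i=1$ this follows from the labeling. For $i>1$, the token received in exchange next crosses $e_{i-1}$ against token $a+1$, and induction applies.
\item[(iii)] At the end of period $s_j$, the set $B_v$ holds exactly the tokens in $\mathcal I=\{k+1,\dots,2k\}$. Indeed, one token enters $B_v$ in each period, so each token enters once in $M$ periods. It is inside at the end of exactly $k$ of those periods, and these must be consecutive.
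\end{itemize}

Let $P\in\mathcal P_v$. By (iii), we can view it as a string with non-identity factors $P_1,\dots,P_w$ on tokens $i_1<\dots<i_w$ of $\mathcal I$. We perturb the private gates by inserting rotations $e^{i\tau Q}$ just before the swap, each with its own parameter $\tau$. In each generator $Q$, the first factor acts on the token moving towards $B_v$.
\begin{itemize}
\item At $e_{i_a}$, for $a<w$, use $Q=Z\otimes P_a$.
\item At $e_{i_w}$, use first $Z\otimes P'$ and then $\Sigma\otimes P''$. Here $\{P',P'',P_w\}=\{X,Y,Z\}$, and $\Sigma$ is $X$ for even $w$ and $Y$ for odd $w$.
\end{itemize}
Consider the Taylor coefficient of the row that is linear in each of these $w+1$ parameters. It is a sum over the ways of choosing one firing for each generator. Each term applies $w+1$ commutators, in time order, to the operator $X$ on token $0$.

A nonzero commutator of a Pauli string with a weight-two Pauli string adds exactly one token to the support or removes exactly one. To end inside $\mathcal I$, a term must remove token $0$, so its final weight is at most $w$. Suppose the weight is exactly $w$. Then there is no other removal, and every token added lies in $\mathcal I$. So all the commutators act within $\{0\}\cup\mathcal I$.

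By (ii), a private gate joins tokens whose labels differ by a number between $k+1$ and $2k$. Since $M>4k$, the only pair in $\{0\}\cup\mathcal I$ that $e_i$ can join is $(0,i)$. By (i), this happens once in the available time. Hence exactly one term can have weight $w$ inside $\mathcal I$. In that term, the first $w$ commutators create $P_1,\dots,P_{w-1},P'$ and leave $\Sigma$ on token $0$. The last one removes $\Sigma$ and turns $P'$ into $P_w$.

The Taylor coefficient is therefore a nonzero multiple of $P$ plus strings of smaller weight. Taylor coefficients lie in the span of the values of the row. By induction on the weight, that span is all of $\mathbb C^{N_v}$.

\medskip
\noindent\textbf{Combining the rows.}
For each $j$, fix $N_v$ settings of its private gates whose rows form a basis at the shared gates just used. The determinant of those rows is a nonzero polynomial in the shared gates. The shared gates range over a connected real-analytic manifold, so this polynomial is nonzero on a dense open set. We can thus choose shared gates for which the spanning property holds for all $j$ at once. The rows can be varied independently through their private gates. Choosing them one at a time, each outside the span of the previous ones, gives $\Psi\ne0$.

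\subsection{The determinant is rarely small}

Keep the settings made at the start of the previous subsection. Unitaries with Gaussian rational entries are dense in $\mathrm U(4)$, by the Cayley transform, and their transfer matrices are rational. Polynomial functions of bounded degree form a finite-dimensional space. So a fixed finite set of such gates determines all of these functions. Since $\Psi$ is not identically zero, it is nonzero at a point where every private and shared gate belongs to this set.

At that point, each matrix entry is a polynomial of total degree $O(\log n)$, with coefficients in $\frac12\mathbb Z[i]$, evaluated at rationals with a bounded common denominator. Thus $\Psi$ is a nonzero Gaussian rational with denominator $n^{O(1)}$. It follows that
\begin{equation}
\sup|\Psi|\ge n^{-O(1)},
\end{equation}
where the supremum is over the free variables. The bound holds for every value of the fixed variables.

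Under the planted distribution, the free variables are independent of one another and of the fixed ones. They have the distributions allowed in Lemma~\ref{lem:poly}, with the couplings rescaled to $H_e/\eta$. Their number is $F=O(\log n)$, so $C^F=n^{O(1)}$. Since $\eta=n^{-c'}$, the lemma gives
\begin{equation}
\Pr\Big[\,\big|\det[f_j(s_j,P)]\big|<n^{-C_2}\Big]\le n^{-2}
\end{equation}
for a large enough constant $C_2$. A union bound over the $q$ groups and $n$ qubits completes the proof of Lemma~\ref{lem:early}. \qed

\end{document}
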